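\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_d}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sdot}[2]{\langle #1,#2\rangle}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}

\title{Most Approximate ERMs Learn from $d^{2/3}$ Examples\\
\Large Tight Bounds for Guess \& Check in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

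\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the sample complexity of the \emph{typical} approximate Empirical Risk Minimizer in stochastic convex optimization. The learner is Guess \& Check, which returns a uniformly random point of the $d$-dimensional unit ball among those whose empirical risk is within $\epsilon$ of the minimum. With the best tolerance $\epsilon$, it reaches excess risk $\alpha$ from $\tilde\Theta(d^{2/3}/\alpha+1/\alpha^2)$ examples. So on every convex Lipschitz problem, most solutions that fit the data generalize with far fewer examples than parameters. The matching lower bound holds for smooth losses and for all tolerances at once. We also determine the rate at each fixed tolerance.

The upper bound follows from a dimension-free inequality for the Gibbs posterior with any log-concave prior on the ball. With $m$ examples and inverse temperature $\beta$, overfitting contributes only $\tilde O(\beta^2/m^3+1/\sqrt m)$ to the excess risk. The classical bound is $O(\beta/m)$.
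\end{abstract}

\section{Introduction}

A model with more parameters than examples can fit its training set in many ways, and some of them are useless on new data. Training nevertheless tends to find good solutions. One explanation is that the optimizer prefers them. Another, the \emph{volume hypothesis}, is that good solutions occupy most of the set of fitting parameters, so that no preference is needed \cite{valle,chiang}. The second explanation is a statement about one specific learner, \emph{Guess \& Check}, which draws parameters at random until they fit the data. It can therefore be put quantitatively:
\begin{center}
How many examples are needed before \emph{most} solutions that fit the data generalize?
\end{center}

Stochastic Convex Optimization (SCO) is a good place to ask this, because its best and worst solutions behave very differently. To reach excess risk $\alpha$ in dimension $d$, a well-chosen approximate Empirical Risk Minimizer (ERM) needs $\Theta(1/\alpha^2)$ examples \cite{bousquet,shalev}. A badly chosen one needs $\tilde\Theta(d/\alpha+1/\alpha^2)$ \cite{feldman,carmon}. The volume hypothesis suggests that a typical solution resembles the best one.

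\citet{burla} proposed studying Guess \& Check in SCO. They constructed an instance with $m$ examples and $d=6m$ on which every solution with training suboptimality at most a constant times $m^{-3/2}$ overfits. At that tolerance, then, the typical solution resembles the worst one. However, a learner that aims at excess risk $\alpha$ only has to fit the data to a tolerance of order $\alpha$. At such tolerances good and bad solutions coexist, and their volumes have to be compared. To our knowledge, no bound in this regime separated the typical solution from either extreme.

We show that it lies strictly between them.
\begin{center}
\begin{tabular}{lll}
\hline
Approximate ERM & Sample complexity & \\
\hline
Worst & $\tilde\Theta(d/\alpha+1/\alpha^2)$ & \cite{feldman,carmon}\\
Typical (Guess \& Check) & $\tilde\Theta(d^{2/3}/\alpha+1/\alpha^2)$ & this work\\
Best (regularized ERM) & $\Theta(1/\alpha^2)$ & \cite{bousquet,shalev}\\
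\hline
\end{tabular}
\end{center}
The upper bound identifies a property that \emph{all} convex Lipschitz landscapes share. For constant accuracy and $d^{2/3}\ll m\ll d$, overfitting solutions may exist, and the exact ERM may be unique and bad. Even so, bad solutions make up a vanishing fraction of the fitting set. The lower bound shows where this explanation ends. In dimension $\tilde O(m^{3/2})$ there is a smooth problem on which most fitting solutions are bad at every tolerance, although regularized ERM learns it at rate $1/\sqrt m$.

\paragraph{Insights on the Gibbs posterior}
The soft version of Guess \& Check samples with density proportional to $e^{-\beta F_S}$, where $F_S$ is the empirical risk. This is the Gibbs posterior, also known as the exponential mechanism, and it is the stationary law of Langevin dynamics. Its classical generalization bound is $O(\beta/m)$, which is vacuous once $\beta\ge m$. We prove that for convex losses it keeps generalizing until $\beta\approx m^{3/2}$, in any dimension and without strong convexity or smoothness. Fitting the data can require $\beta\approx d$, and this is the source of the exponent $2/3$.

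\subsection{Related Work}

The volume hypothesis has been tested in experiments, with mixed conclusions \cite{chiang,peleg,pakman}. \citet{buzaglo} prove that random interpolating networks generalize when the teacher is narrow. Arguments of this type lower bound the prior mass of the fitting set by $e^{-\Lambda}$ and use order $\Lambda$ examples. \citet{alexander} give positive and negative results for matrix factorization. For convex losses and log-concave priors on the ball, Theorem~\ref{thm:upper} replaces $\Lambda$ by $\Lambda^{2/3}$.

\paragraph{The Sample Complexity of ERMs}
\citet{shalev} separated learnability from ERM in SCO. \citet{feldman} proved that the worst ERM needs $\Omega(d/\alpha)$ examples, and \citet{carmon} gave the matching upper bound. \citet{burla} showed that the bad ERM can be unique in linear dimension. We use the reduction of \cite{carmon} from excess risk to nonnegative Bregman losses. Our lower bound follows the architecture of \cite{burla}: a message block records the sample, a convex link function translates it into a codeword, and Feldman's function penalizes the codeword on unseen examples. The new part is a link and a code that withstand the noise in a random solution.

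\paragraph{Generalization Bounds for the Gibbs Posterior}
Bounds of order $\beta/m$ follow from differential privacy, stability or mutual information \cite{mcsherry,xu,kuzborskij,aminian}. At low temperature there are bounds in terms of the prior mass of near-minimizers \cite{maurer}. For the uniform prior and worst-case convex losses, both kinds require $m\gtrsim d$. \citet{gopi} obtain dimension-free guarantees by adding a quadratic regularizer, which makes the posterior strongly log-concave. Our question concerns what happens without such a regularizer.

Our upper bound uses a paired ghost sample, as in \cite{steinke}, and the shifted coupling of \citet{arnaudon}, in a discrete form close to that of \citet{chewi}. Analyzing only the last steps of a noisy chain, and paying for its past through the diameter, is an idea of \citet{talwar}. The code in our lower bound is inspired by the scale-by-scale codes of \citet{gal} and by the tree mechanism for private counting \cite{dwork,chan}.

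\section{Preliminaries and Setup}

Let $\W$ be the Euclidean unit ball in $\reals^d$. An \emph{instance} consists of a finite set $\Z$, a distribution $D$ on $\Z$, and a loss $f:\W\times\Z\to\reals$ that is convex and $1$-Lipschitz in its first argument. No bound depends on $|\Z|$. The instance is \emph{smooth} if each $\nabla f(\cdot,z)$ is also $1$-Lipschitz. For $S=(z_1,\dots,z_m)\sim D^m$ put
\[
F(w)=\E_{z\sim D}f(w,z),\qquad F_S(w)=\frac1m\sum_{i=1}^m f(w,z_i),
\]
\[
\Delta(w)=F(w)-\min_{\W}F,\qquad \Delta_S(w)=F_S(w)-\min_{\W}F_S .
\]
Note that $0\le\Delta\le2$. For other functions of $z$, the subscripts $D$ and $S$ denote the population and sample averages. The letters $c,C$ denote positive universal constants, logarithms are natural, and
\[
\ell=\log(em).
\]

\paragraph{Guess \& Check.}
The set of $\epsilon$-ERM solutions is $A_S(\epsilon)=\{w\in\W:\Delta_S(w)\le\epsilon\}$. A \emph{prior} $\pi$ is a distribution on $\W$ with a log-concave density. \emph{The prior is uniform unless we say otherwise.} Guess \& Check with tolerance $\epsilon>0$ outputs $w\sim U_{S,\epsilon}$, where $U_{S,\epsilon}$ is $\pi$ conditioned on $A_S(\epsilon)$. Its worst-case risk is
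\[
R(d,m,\epsilon)=\sup_{\text{instances}}\ \E_{S\sim D^m}\,\E_{w\sim U_{S,\epsilon}}\,\Delta(w).
\]

\paragraph{The Gibbs posterior.}
For $\beta>0$, let $\mu_{S,\beta}$ have density proportional to $e^{-\beta F_S}$ with respect to $\pi$. More generally, a \emph{monotone sampler} is a rule whose output has density $\varphi_S(F_S(w))$ on $\W$, where $\varphi_S$ is nonincreasing and may depend on $S$. By the layer-cake formula, its output law is a mixture of uniform distributions on the sets $A_S(\epsilon)$.

\paragraph{Information.}
We write $H$, $\MI$ and $\KL$ for entropy, mutual information and relative entropy. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_P X\le \KL(P\|Q)+\log\E_Q e^{X},
\end{equation}
which is an equality when $dP/dQ\propto e^X$.

\section{Main Results}

\subsection{Tight Bounds for Guess \& Check}

\begin{theorem}\label{thm:upper}
Fix any instance, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim D^m$ and $w\sim U_{S,\epsilon}$,
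\[
\Delta(w)\le 8\epsilon+C\left(\frac{d^2\ell^3}{\epsilon^2m^3}+\sqrt{\frac{\log(2/\delta)}{m}}\right).
\]
For a general log-concave prior, the same bound holds with $d$ replaced by any $\Lambda\ge1$ such that $\pi(A_S(\epsilon/2))\ge e^{-\Lambda}\pi(A_S(\epsilon))>0$ for all $S$.
\end{theorem}

For example, if $d=O(m)$ and $\epsilon=m^{-1/3}$, the excess risk is $\tilde O(m^{-1/3})$. This applies in particular to the instance of \cite{burla}. The next theorem shows that no choice of tolerance improves on the exponent $2/3$, even if it is made after seeing the sample.

\begin{theorem}\label{thm:lower}
For every $d\ge C$ and $m\ge1$ there is a smooth instance with the following property. With probability at least $3/4$ over $S\sim D^m$, simultaneously for all $\epsilon>0$, at least $3/4$ of the volume of $A_S(\epsilon)$ consists of points $w$ with
\[
\Delta(w)\ge c\min\left\{1,\frac{d^{2/3}}{m\log^3 d}\right\}.
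\]
Consequently, every monotone sampler has this excess risk with probability at least $1/2$.
\end{theorem}

\begin{corollary}\label{cor:complexity}
For $\alpha\le c$, the number of examples that optimally tuned Guess \& Check needs for expected excess risk $\alpha$ on all instances is
\[
\tilde\Theta\left(\frac{d^{2/3}}{\alpha}+\frac1{\alpha^2}\right).
\]
\end{corollary}

For the upper bound, take $\epsilon=\min\{1,d^{2/3}\ell/m\}$ in Theorem~\ref{thm:upper} and integrate the tail. For the lower bound, combine Theorem~\ref{thm:lower} with the standard $\Omega(1/\sqrt m)$ bound, which holds for all learners on the linear losses $f(w,z)=zw_1$, $z=\pm1$. \qed

\medskip
We can also describe the dependence on the tolerance.

\begin{theorem}\label{thm:curve}
Let $d,m\ge1$ and $\epsilon\in(0,1]$, and put $\Psi=\min\left\{1,\frac dm,\frac{d^2}{\epsilon^2m^3}\right\}$. Then
\[
c\left(\epsilon+\frac1{\sqrt m}+\frac{\Psi}{\ell^8}\right)\le R(d,m,\epsilon)\le C\left(\epsilon+\frac1{\sqrt m}+\ell^3\Psi\right).
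\]
The lower bound is attained by smooth instances.
\end{theorem}

For $d\le m$ the transition occurs at $\epsilon\approx\sqrt d/m$. Below this tolerance, a typical solution has the same worst-case rate as the worst solution. Above it, the overfitting term decays as $\epsilon^{-2}$.

\subsection{The Gibbs Posterior}

Theorem~\ref{thm:upper} is derived from the following inequality, in which the dimension does not appear.

\begin{theorem}\label{thm:gibbs}
Fix any instance, any log-concave prior on $\W$ and any $\beta>0$. Let $S\sim D^m$ and $w\sim\mu_{S,\beta}$. For every $b:\W\times\Z\to[0,1]$ that is continuous in $w$,
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(\frac m{16}\big(b_D(w)-8b_S(w)\big)\Big)\le 1+\frac{C\beta^2\ell^3}{m^2}.
\end{equation}
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:gibbs}
\Delta(w)\le 8\Delta_S(w)+C\left(\frac{\beta^2\ell^3}{m^3}+\sqrt{\frac{\log(2/\delta)}{m}}\right).
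\end{equation}
\end{theorem}

Inequality \eqref{eq:mgf} is the guarantee one would have if $w$ were chosen from a fixed class of $\exp(\tilde O(1+\beta^2/m^2))$ hypotheses. The test function $b$ need not be convex or related to $f$.

For the uniform prior, it is well known that $\E\Delta_S(w)\le d/\beta$. (Rescaling around a minimizer shows that $\beta^d\int_{\W} e^{-\beta\Delta_S}$ is nondecreasing in $\beta$; differentiate its logarithm.) Taking $\beta=md^{1/3}/\ell$ thus gives expected excess risk $O(d^{2/3}\ell/m+1/\sqrt m)$. By Theorem~\ref{thm:lower}, no temperature does better, up to logarithmic factors.

\section{Discussion}

In SCO, volume accounts for a definite part of overparameterized learning. For constant accuracy, the geometry of a convex landscape lets $m$ examples handle about $m^{3/2}$ parameters. Beyond that, a worst-case guarantee requires the learner to distinguish between points of equal training loss. Several questions remain.

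\paragraph{Logarithmic Factors}
Our bounds leave a polylogarithmic gap. The argument of Section~\ref{sec:simple} loses no logarithm for the Gibbs posterior at constant accuracy. We do not know whether Theorem~\ref{thm:lower} holds without one.

\paragraph{Other Priors and Geometries}
The upper bounds cover every log-concave prior on the ball, while the lower bound concerns Lebesgue volume. Strongly log-concave priors can do better \cite{gopi}. It would be interesting to characterize the priors that give dimension-free rates, and to find the exponent for other norms.

\paragraph{Natural Losses}
Like those of \cite{feldman,burla}, our hard instance depends on the sample size and is built from a code. We do not know whether a loss used in practice attains the exponent $2/3$.

\section{Technical Overview}

This section is an informal guide. The proofs in Sections~\ref{sec:upper} and~\ref{sec:lower} do not rely on it.

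\subsection{A simple argument for the exponent $2/3$}\label{sec:simple}

Let $w\sim\mu_{S,\beta}$, and split $S$ at random into halves $S_1,S_2$. At any fixed point, $\nabla F_{S_1}$ estimates $\nabla F_S$ with mean squared error at most $2/m$. The split is independent of $w$, so this holds at $w$ too, however badly $w$ overfits. For a log-concave reference measure, the HWI inequality \cite{otto} bounds relative entropy by the Wasserstein distance times the square root of the relative Fisher information. The ball has diameter $2$, so
\[
\MI(w;S_2\mid S_1)\le\E\,\KL(\mu_{S,\beta}\|\mu_{S_1,\beta})\le 2\beta\sqrt{2/m}.
\]
By symmetry and independence, $\MI(w;S_1)=\MI(w;S_2)\le\MI(w;S_2\mid S_1)$. Hence $\MI(w;S)\le6\beta/\sqrt m$. This is $o(m)$ for $\beta=o(m^{3/2})$, which implies generalization \cite{xu}.

\subsection{The sharp upper bound}

Mutual information does not give the sharp rate. The posterior can reveal $\beta/\sqrt m$ bits about harmless averages of the data. We want to count only information that singles out individual examples.

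Write $\eta=\beta/m$, and choose the sample by taking one example from each of $m$ pairs. Suppose $w$ has large loss on about $J$ unchosen examples and on few chosen ones. Swap a random half of these $J$ examples into the sample. The original choice was uniform, so the new one cannot have more entropy. Given the new sample, the set of swaps therefore has entropy $\Omega(J)$, and $w$ reveals much of it.

On the other hand, someone who knows the new sample can generate $w$ with little knowledge of the swaps. They run Langevin dynamics for time $\tau$ and correct the gradient at $K$ random moments, each time using one swapped example. Up to logarithms, naming these examples costs $K$ nats. Convexity lets us steer this process exactly to $w$ at a further cost of $1/\tau+\tau\eta^2J^2/K$. Optimizing gives $J\lesssim(\eta J)^{2/3}$, that is, $J\lesssim\eta^2$. The resulting risk is $J/m\lesssim\beta^2/m^3$.

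\subsection{A code that survives sampling}

For the lower bound we take $k$ rare examples and let $\sigma\in\{0,1\}^k$ record which of them appear. A message block stores each bit in a coordinate of size $1/\sqrt k$. At inverse temperature $\beta\approx d/\epsilon$, the energy that holds one bit in place is $\eta/\sqrt k$. We want $k\approx\eta^2$, so this energy is only polylogarithmic.

A second block $y$ has to stay close to a codeword $G(\sigma)$. A potential proportional to $\|y-G(\sigma)\|^2$ would have to put energy of order $k$ between distinct codewords to overcome the sampling noise. One message bit cannot pay that much. Instead, we place the coordinates of $y$ on a binary tree and use
\[
\sum_v\big(y_v-s_v(\sigma)\,y_{\pa(v)}\big)^2,
\]
where $\pa(v)$ is the parent of $v$ and the signs $s_v(\sigma)$ are parities. Flipping one bit changes only $O(\log^2k)$ terms, yet it changes the minimizer on a constant fraction of the leaves. Noise accumulates only along paths of length $O(\log k)$.

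\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:gibbs}}\label{sec:upper}

Both theorems follow from a lemma about log-concave measures indexed by the cube.

\begin{lemma}\label{lem:cube}
Let $e^{-V}$ be a log-concave probability density supported in $\W$, and let $\eta>0$. For $i\in[m]$ and $a\in\{0,1\}$, let $\phi_{i,a}:\reals^d\to\reals$ be convex and $\eta$-Lipschitz, and let $b_{i,a}:\reals^d\to[0,1]$ be continuous. For $u\in\{0,1\}^m$ put
\[
V_u=V+\sum_{i}\phi_{i,u_i},\qquad
\Phi(u,w)=\frac1{16}\sum_i b_{i,1-u_i}(w)-\frac12\sum_i b_{i,u_i}(w).
\]
If $u$ is uniform and $w\sim\mu_u\propto e^{-V_u}$, then $\log\E e^{\Phi(u,w)}\le1+C\eta^2\ell^3$.
\end{lemma}

We first deduce the theorems.

\paragraph{Proof of Theorem~\ref{thm:gibbs}.}
Extend each $f(\cdot,z)$ to a convex $1$-Lipschitz function on $\reals^d$, and extend $b$ by projecting onto $\W$. Draw $2m$ independent examples $z_{i,a}$ and a uniform $u$, and let $S=(z_{i,u_i})_i$ and $S'=(z_{i,1-u_i})_i$. Conditionally on the $2m$ examples, apply Lemma~\ref{lem:cube} with $\eta=\beta/m$, $\phi_{i,a}=\eta f(\cdot,z_{i,a})$ and $b_{i,a}=b(\cdot,z_{i,a})$. Then $\mu_u=\mu_{S,\beta}$ and $\Phi=\frac m{16}(b_{S'}-8b_S)$. Unconditionally, $S'\sim D^m$ is independent of $(S,w)$, so Jensen's inequality gives \eqref{eq:mgf}.

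To pass to excess risk we follow \cite{carmon}. Let $w^\star$ minimize $F$ on $\W$. By first-order optimality and the sum rule for subgradients, there are $g_z\in\partial f(w^\star,z)$ with $\|g_z\|\le1$ and $\sdot{g_D}{w-w^\star}\ge0$ on $\W$. From now on take
\[
b(w,z)=\tfrac14\big(f(w,z)-f(w^\star,z)-\sdot{g_z}{w-w^\star}\big)\in[0,1].
\]
For every $S$ and $w\in\W$,
\begin{align}
\Delta(w)&=4b_D(w)+\sdot{g_D}{w-w^\star}\notag\\
&\le4\big(b_D(w)-8b_S(w)\big)+8\big(4b_S(w)+\sdot{g_D}{w-w^\star}\big)\notag\\
&\le4\big(b_D(w)-8b_S(w)\big)+8\Delta_S(w)+16\|g_S-g_D\|.\label{eq:bregman}
\end{align}
We have $\E\|g_S-g_D\|\le1/\sqrt m$. By McDiarmid's inequality, the last term of \eqref{eq:bregman} is at most $C\sqrt{\log(2/\delta)/m}$ with probability $1-\delta/2$. By \eqref{eq:mgf} and Markov's inequality, the first term is at most $C(\beta^2\ell^3/m^3+\log(2/\delta)/m)$ with probability $1-\delta/2$. Since $\Delta\le2$, we may assume $\log(2/\delta)\le m$, and \eqref{eq:gibbs} follows. \qed

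\paragraph{Proof of Theorem~\ref{thm:upper}.}
If $w_S$ is an ERM, then $\frac12(A_S(\epsilon)+w_S)\subseteq A_S(\epsilon/2)$. So the uniform prior satisfies the hypothesis of the general statement with $\Lambda=d$, and it suffices to prove that statement. Let $B=\lceil2\Lambda/\epsilon\rceil+1\le4\Lambda/\epsilon$. We show that for every $S$,
\begin{equation}\label{eq:dom}
U_{S,\epsilon}\le e^2B\sum_{\beta=1}^B\mu_{S,\beta}.
\end{equation}
The function $v(s)=\pi(A_S(s))$ is nondecreasing, and it is log-concave by Pr\'ekopa's theorem on marginals. Hence some $\beta_0\ge0$ satisfies $v(s)\le v(\epsilon)e^{\beta_0(s-\epsilon)}$ for all $s\ge0$. Taking $s=\epsilon/2$ shows that $\beta_0\le2\Lambda/\epsilon$. For $\beta=\lceil\beta_0\rceil+1\le B$ we have $1\le\beta-\beta_0\le2$, and
\[
\int e^{-\beta\Delta_S}\,d\pi=\int_0^\infty\beta e^{-\beta s}v(s)\,ds\le\beta\, v(\epsilon)e^{-\beta_0\epsilon}.
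\]
On $A_S(\epsilon)$, therefore, $d\mu_{S,\beta}/d\pi\ge e^{-(\beta-\beta_0)\epsilon}/(\beta v(\epsilon))\ge1/(e^2Bv(\epsilon))$. This proves \eqref{eq:dom}.

By \eqref{eq:dom} and \eqref{eq:mgf}, for $w\sim U_{S,\epsilon}$,
\[
\log\E\exp\Big(\frac m{16}\big(b_D(w)-8b_S(w)\big)\Big)\le3+2\log B+\frac{CB^2\ell^3}{m^2}.
\]
The theorem is trivial unless $\Lambda/\epsilon\le m^{3/2}$, and in that case $(\log B)/m\le C/\sqrt m$. Now apply \eqref{eq:bregman} as before, using $\Delta_S(w)\le\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}

Fix the parameters
\begin{equation}\label{eq:params}
\theta=\frac1{16\ell},\qquad \nu=\frac1{32\ell},\qquad \tau=\frac1{10^4\eta^2\ell^2}.
\end{equation}

\paragraph{Reduction to a Langevin chain.}
We will prove the bound in the following setting. The functions $V$ and $\phi_{i,a}$ are finite, convex and differentiable on $\reals^d$, each $\phi_{i,a}$ is $\eta$-Lipschitz, and each $\nabla V_u$ is $M$-Lipschitz. We take an integer $N\ge\tau M$, set $h=\tau/N$, and let $w=X_N$, where
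\begin{equation}\label{eq:chain}
X_{t+1}=X_t-h\nabla V_u(X_t)+\sqrt{2h}\,\xi_t,\qquad 0\le t<N.
\end{equation}
Here $u$ is uniform, $X_0\in\W$ may depend on $u$, and the $\xi_t$ are independent standard Gaussian vectors, independent of $(u,X_0)$. The constant $C$ will not depend on $M$ or $N$.

To see that this suffices, take $V$ lower semicontinuous, and replace $V$ and the $\phi_{i,a}$ by their Moreau envelopes with parameter $r>0$. These are convex, have Lipschitz gradients, and increase to the original functions as $r\downarrow0$. The envelopes of the $\phi_{i,a}$ remain $\eta$-Lipschitz, and that of $V$ is at least $\inf V+(\|w\|-1)_+^2/(2r)$. By dominated convergence, the corresponding Gibbs measures $\mu_u^r$ tend to $\mu_u$ in total variation.

Run \eqref{eq:chain} with the envelopes, starting from $X_0\sim\mu_u$. The Euler scheme converges for Lipschitz drifts \cite{kloeden}, so as $N\to\infty$, $X_N$ converges in law to the Langevin diffusion at time $\tau$. This diffusion preserves $\mu^r_u$, so the limit law is within $2\,\mathrm{TV}(\mu_u,\mu_u^r)$ of $\mu_u$. As $e^\Phi$ is bounded and continuous, letting $N\to\infty$ and then $r\to0$ gives the lemma.

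\paragraph{Swapping examples.}
Let $P_0$ be the law of $(u,X_0,\xi)$. Define $P$ by $dP/dP_0\propto e^{\Phi(u,w)}$, and let $\mathcal K=\KL(P\|P_0)$. Unmarked expectations below are under $P$. Then
\begin{equation}\label{eq:tilt}
\log\E_{P_0}e^\Phi=\E\Phi-\mathcal K .
\end{equation}
We extend both $P$ and $P_0$ by the same two random choices, which leaves $\mathcal K$ unchanged.
\begin{enumerate}
\item Given $(u,X_0,\xi)$, put each $i\in[m]$ in a set $I$ independently with probability $p_i=b_{i,1-u_i}(w)/2$. Let $u'$ be $u$ with the bits in $I$ flipped.
\item Given all of the above, draw independent Poisson variables $n_{t,i}$, for $0\le t<N$ and $i\in[m]$. Their means are $\lambda_t=\nu/\sqrt{N(N-t)}$ if $i\in I$, and $0$ otherwise.
\end{enumerate}
Write $K_w(u,u')$ and $\rho_I(n)$ for the probabilities of these choices, and let $J=\E|I|$. Since $\sum_{j=1}^Nj^{-1/2}\le2\sqrt N$,
\begin{equation}\label{eq:rates}
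\sum_t\lambda_t\le2\nu,\qquad\sum_t\frac1{\lambda_t(N-t)}\le\frac{2N}\nu .
\end{equation}
We also need two reference distributions. Let $R_w(u',u)$ be the probability of obtaining $u$ from $u'$ when each bit $i$ is flipped independently with probability $b_{i,u_i'}(w)/2$. Let $\bar\rho$ be the law under which all $n_{t,i}$ are independent Poisson variables with means $\lambda_t/m$.

\paragraph{A second chain.}
Let $\psi_i=\phi_{i,1-u_i'}-\phi_{i,u_i'}$, so that $V_u=V_{u'}+\sum_{i\in I}\psi_i$. The vector fields
\[
g_t(y)=\nabla V_{u'}(y)+\sum_{i=1}^m\frac{n_{t,i}}{\lambda_t}\nabla\psi_i(y)
\]
depend only on $(u',n)$. For a sequence of vectors $\zeta$, let $\Gamma(u',n,\zeta)$ be the endpoint $Y_N$ of
\[
Y_0=0,\qquad Y_{t+1}=Y_t-hg_t(Y_t)+\sqrt{2h}\,\zeta_t .
\]
We run this recursion with $\zeta_t=\xi_t+s_t$, where
\[
e_t=\big(X_t-h\nabla V_u(X_t)\big)-\big(Y_t-hg_t(Y_t)\big),\qquad s_t=\frac{e_t}{(N-t)\sqrt{2h}} .
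\]
The shift $s_t$ is a function of $(u,u',n,X_0)$ and $\xi_0,\dots,\xi_{t-1}$. For all values of the variables,
\begin{equation}\label{eq:meet}
X_{t+1}-Y_{t+1}=\frac{N-t-1}{N-t}\,e_t,\qquad\text{and hence}\qquad w=\Gamma(u',n,\xi+s).
\end{equation}
Put $\Sigma=\frac12\sum_t\E\|s_t\|^2$. The lemma follows from three claims.

\begin{claim}\label{cl:swap}
$\displaystyle\E\log\frac{R_w(u',u)}{K_w(u,u')}\ge\frac J4+2\,\E\Phi$.
\end{claim}

\begin{claim}\label{cl:shift}
$\displaystyle\Sigma\le\frac1{4\tau}+\frac{2\tau\eta^2J}{\nu}$.
\end{claim}

\begin{claim}\label{cl:change}
$\displaystyle\E\log\frac{R_w(u',u)}{K_w(u,u')}\le(1+\theta)\mathcal K+(2\nu+\theta)(J\ell+1)+\Big(1+\frac1\theta\Big)\Sigma$.
\end{claim}

Indeed, \eqref{eq:params} gives $(2\nu+\theta)(J\ell+1)\le(J+1)/8$. Together with Claim~\ref{cl:shift}, it also gives
\[
\Big(1+\frac1\theta\Big)\Sigma\le\frac{17\ell}{4\tau}+1088\,\tau\eta^2\ell^2J\le42500\,\eta^2\ell^3+\frac J8 .
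\]
When we combine Claims~\ref{cl:swap} and~\ref{cl:change}, the terms in $J$ cancel and leave
\[
2\,\E\Phi\le2\mathcal K+\tfrac18+42500\,\eta^2\ell^3.
\]
By \eqref{eq:tilt} this proves the lemma. We now prove the claims.

\paragraph{Proof of Claim~\ref{cl:swap}.}
Let $q_i=b_{i,u_i}(w)/2$. For $i\in I$ we have $u_i'=1-u_i$, so coordinate $i$ contributes the factor $p_i$ to both $R_w$ and $K_w$. For $i\notin I$ it contributes $1-q_i$ to $R_w$ and $1-p_i$ to $K_w$. As $p_i,q_i\le1/2$,
\[
\E\log\frac{R_w(u',u)}{K_w(u,u')}=\E\sum_i(1-p_i)\log\frac{1-q_i}{1-p_i}\ge\E\sum_i\Big(\frac{p_i}2-2q_i\Big).
\]
The claim follows because $J=\E\sum_ip_i$ and $2\Phi=\sum_i(p_i/4-2q_i)$. \qed

\paragraph{Proof of Claim~\ref{cl:shift}.}
Condition on $(u,X_0,\xi,I)$ and on the counts before time $t$. This fixes $X_t$ and $Y_t$, and the counts at time $t$ are still independent Poisson variables. Thus $g_t(Y_t)$ has conditional mean $\nabla V_u(Y_t)$, and its mean squared deviation is at most $4\eta^2|I|/\lambda_t$. The map $x\mapsto x-h\nabla V_u(x)$ is $1$-Lipschitz, because $V_u$ is convex and $h\le1/M$. Therefore
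\[
\E\|e_t\|^2\le\E\|X_t-Y_t\|^2+\frac{4h^2\eta^2J}{\lambda_t}.
\]
Let $a_t=\E\|e_t\|^2/(N-t)^2$. By \eqref{eq:meet}, $\E\|X_t-Y_t\|^2=(N-t)^2a_{t-1}$ for $t\ge1$. Also $\|X_0-Y_0\|\le1$. By induction,
\[
a_t\le\frac1{N^2}+\sum_{r=0}^t\frac{4h^2\eta^2J}{\lambda_r(N-r)^2}.
\]
Summing over $t$ and using \eqref{eq:rates} and $Nh=\tau$,
\[
\Sigma=\frac1{4h}\sum_ta_t\le\frac1{4Nh}+h\eta^2J\sum_r\frac1{\lambda_r(N-r)}\le\frac1{4\tau}+\frac{2\tau\eta^2J}\nu ,
\]
as claimed. \qed

\paragraph{Proof of Claim~\ref{cl:change}.}
Define
\[
\mathcal E=\exp\Big(-\sum_t\sdot{s_t}{\xi_t}-\frac12\sum_t\|s_t\|^2\Big),\qquad
\mathcal L=\frac{R_w(u',u)}{K_w(u,u')}\cdot\frac{\bar\rho(n)}{\rho_I(n)}\cdot\mathcal E .
\]
For fixed $(u,u',n,X_0)$, the map $\xi\mapsto\xi+s$ translates each $\xi_t$ by a function of the earlier ones. It is therefore a bijection that preserves Lebesgue measure. Moreover, $\mathcal E$ is the ratio of the standard Gaussian densities at $\xi+s$ and at $\xi$. With $\xi$ and $\zeta$ standard Gaussian, \eqref{eq:meet} yields
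\begin{align*}
\E_{P_0}\mathcal L&\le2^{-m}\sum_{u,u',n}\bar\rho(n)\,\E_{X_0\sim P_0(\cdot\mid u)}\,\E_\xi\big[R_{\Gamma(u',n,\xi+s)}(u',u)\,\mathcal E\big]\\
&=2^{-m}\sum_{u',n}\bar\rho(n)\,\E_\zeta\sum_uR_{\Gamma(u',n,\zeta)}(u',u)=1 .
\end{align*}
The first line is an inequality because the sum also includes outcomes of probability zero. By \eqref{eq:dv}, $\E\log\mathcal L\le\mathcal K$. That is,
\begin{equation}\label{eq:split}
\E\log\frac{R_w(u',u)}{K_w(u,u')}\le\mathcal K+\E\log\frac{\rho_I(n)}{\bar\rho(n)}+\E\sum_t\sdot{s_t}{\xi_t}+\Sigma .
\end{equation}
All terms are integrable, since $dP/dP_0$ is bounded and $\Sigma<\infty$.

The relative entropy of a Poisson law with mean $a$ from one with mean $a'$ is $a\log(a/a')-a+a'$. Hence, by \eqref{eq:rates},
\begin{equation}\label{eq:poisson}
\E\log\frac{\rho_I(n)}{\bar\rho(n)}=\sum_t\lambda_t\,(J\log m-J+1)\le2\nu(J\ell+1).
\end{equation}

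The cross term in \eqref{eq:split} need not vanish, because $P$ is tilted and $I$ depends on all of $\xi$. Let $\tilde P$ give $(u,X_0,I,n)$ its law under $P$ and make $\xi$ an independent standard Gaussian sequence. Under $P$, the counts $n$ are independent of $(u,X_0,\xi)$ given $I$. The chain rule therefore gives
\[
\KL(P\|\tilde P)\le\mathcal K+\MI(\xi;I\mid u,X_0)\le\mathcal K+H(I)\le\mathcal K+J\ell+1 .
\]
For the last step, bound $H(I)$ by the cross entropy with the law that gives each set $I$ probability $m^{-|I|}(1+1/m)^{-m}$. Under $\tilde P$, iterated conditioning shows that
\[
\exp\Big(\frac1\theta\sum_t\sdot{s_t}{\xi_t}-\frac1{2\theta^2}\sum_t\|s_t\|^2\Big)
\]
has mean one. A second use of \eqref{eq:dv} gives
\begin{equation}\label{eq:cross}
\E\sum_t\sdot{s_t}{\xi_t}\le\theta(\mathcal K+J\ell+1)+\frac\Sigma\theta .
\end{equation}
Substituting \eqref{eq:poisson} and \eqref{eq:cross} into \eqref{eq:split} proves the claim. \qed

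\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:curve}}\label{sec:lower}

Both lower bounds come from one family of instances.

\begin{lemma}\label{lem:lower}
There is a universal $c_0\in(0,1)$ such that the following holds. Let $k$ be an integer with $1\le k\le m$ and $k\log(2k)\le c_0d$. Then there is a smooth instance for which, with probability at least $3/4$ over $S$, the ERM is unique and
\[
U_{S,\epsilon}\big\{w:\Delta(w)\ge c_0k/m\big\}\ge\frac34
\]
holds simultaneously for all $\epsilon>0$ that satisfy
\begin{equation}\label{eq:ranges}
\epsilon\le\frac{c_0\,d}{m\sqrt k\,\log^4(2k)}\qquad\text{or}\qquad\epsilon\ge\frac km .
\end{equation}
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Take $k=\min\{m,\lfloor d^{2/3}/\log^3d\rfloor\}$. For large enough $d$ we have $k\ge1$, $k\log(2k)\le c_0d$ and $k^{3/2}\log^4(2k)\le c_0d$. By the last inequality, the two ranges in \eqref{eq:ranges} cover all $\epsilon>0$. Since $A_S(0)$ has volume zero, a monotone sampler is a mixture of the $U_{S,\epsilon}$ with $\epsilon>0$. It thus fails with probability at least $9/16$. \qed

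\paragraph{Proof of Theorem~\ref{thm:curve}.}
We start with the lower bound. Linear losses give $c/\sqrt m$. The loss $f(w,z)=\|w\|^2/2$ gives $\frac d{d+2}\min\{\epsilon,1/2\}\ge\epsilon/6$. For the third term let
\[
k=\left\lfloor\min\left\{m,\ \frac{c_0d}{\ell},\ \frac{c_0^2d^2}{\epsilon^2m^2\ell^8}\right\}\right\rfloor .
\]
If $k\ge1$, the first range in \eqref{eq:ranges} applies and gives $R\ge c\Psi/\ell^8$. If $k=0$, then $\Psi/\ell^8\le C/m$, which the term $1/\sqrt m$ already covers.

For the upper bound we have $R\le2$, and Theorem~\ref{thm:upper} gives the bound with $d^2/(\epsilon^2m^3)$. The bound with $d/m$ is the argument of \cite{carmon}, which we recall. For fixed $w$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $\E\exp(m(b_D(w)/2-b_S(w)))\le1$. The function $b$ in \eqref{eq:bregman} is $1$-Lipschitz. Summing over a $(1/m)$-net of size at most $(3m)^d$ therefore gives $\E\sup_w(b_D-2b_S)\le Cd\ell/m$. Now take expectations in \eqref{eq:bregman}. \qed

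\subsection{A code on a tree}

Consider the complete binary tree of depth $L$, with $n=2^L$ leaves. Suppose each non-root vertex $v$ carries a set $T_v\subseteq[k]$. For $\sigma\in\{0,1\}^k$ define
\[
s_v(\sigma)=(-1)^{\sum_{i\in T_v}\sigma_i},\qquad G_{\mathrm{root}}(\sigma)=1,\qquad G_v(\sigma)=s_v(\sigma)\,G_{\pa(v)}(\sigma).
\]
For a vector $y$ indexed by vertices, let $\bar y\in\reals^n$ be its restriction to the leaves, divided by $\sqrt n$. In particular, $\bar G(\sigma)$ is a unit vector.

\begin{lemma}\label{lem:code}
Let $\kappa=32\log(4k)$, let $L$ be the least integer with $2^L\ge\kappa k$, and let $q=2\kappa L$. The sets $T_v$ can be chosen so that each $i\in[k]$ lies in at most $q$ of them, and
\[
\sdot{\bar G(\sigma)}{\bar G(\sigma')}\le\tfrac34\qquad\text{for all }\sigma\ne\sigma'.
\]
\end{lemma}

\begin{proof}
For $v$ at depth $j$, put each $i$ in $T_v$ independently with probability $p_j=\min\{1/2,\kappa2^{-j}\}$. The number of sets containing a given $i$ has mean at most $\kappa L$. By Chernoff's inequality and a union bound, the first property fails with probability at most $ke^{-\kappa L/3}\le1/4$.

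Since $G_v(\sigma)G_v(\sigma')=G_v(\sigma\oplus\sigma')$, the second property says that the leaf average of $G(\sigma)$ is at most $3/4$ for each $\sigma\ne0$. Fix $\sigma$ of Hamming weight $r\ge1$, and choose $j\in[L]$ with $\kappa r\le2^j<2\kappa r$. Then $1/(2r)\le p_j\le1/2$. The signs $s_v(\sigma)$ at depth $j$ are independent, with mean $(1-2p_j)^r\in[0,1/2]$.

Condition on the sets at all other depths. The leaf average then equals $2^{-j}\sum_vc_vs_v(\sigma)$, where $v$ ranges over depth $j$ and the $c_v\in[-1,1]$ are fixed. By Hoeffding's inequality, it exceeds $3/4$ with probability at most $e^{-2^j/32}\le(4k)^{-r}$. Summing over $\sigma$ gives at most $\sum_{r\ge1}4^{-r}=1/3$. Hence both properties hold with positive probability.
\end{proof}

We will use the following consequences of these choices:
\begin{equation}\label{eq:sizes}
6\le L\le C\log(2k),\qquad\kappa\le32L,\qquad500\le q\le C\log^2(2k),\qquad k\le n<2\kappa k=\frac{qk}L .
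\end{equation}

\subsection{Proof of Lemma~\ref{lem:lower}}

We construct a loss whose Lipschitz and smoothness constants are at most a universal $C_0\ge1$. Dividing it by $C_0$ divides tolerances and excess risks by $C_0$, which only affects $c_0$.

Fix the code of Lemma~\ref{lem:code}. Split the parameter into a message block, a code block and a ballast block:
\[
w=(w^m,w^c,w^b),\qquad x=4\sqrt k\,w^m\in\reals^k,\qquad y=8\sqrt n\,w^c\in\reals^{2n-2}.
\]
The coordinates of $y$ are indexed by the non-root vertices, and we set $y_{\mathrm{root}}=1$. The first two blocks have total dimension $d_1\le3n$, which is at most $d/2$ if $c_0$ is small enough. The ballast has dimension $d_2=d-d_1\ge d_1$. Its role is to make large tolerances underfit.

\paragraph{Feldman's function.}
For $i\in[k]$ we use the following smooth version of the function in \cite{feldman}:
\[
h(w,i)=\mathrm{dist}(\bar y,\mathcal C_i)^2,\qquad
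\mathcal C_i=\big\{r\in\reals^n:\sdot r{\bar G(\sigma)}\le\tfrac78\text{ for all }\sigma\text{ with }\sigma_i=0\big\}.
\]
Suppose $\|\bar y-\bar G(\sigma)\|\le1/16$. Then $\sdot{\bar y}{\bar G(\sigma)}\ge15/16$, while $\sdot{\bar y}{\bar G(\sigma')}\le13/16$ for every $\sigma'\ne\sigma$. In this case, therefore,
\begin{equation}\label{eq:feldman}
h(w,i)=0\ \text{ if }\sigma_i=1,\qquad h(w,i)\ge2^{-8}\ \text{ if }\sigma_i=0 .
\end{equation}

\paragraph{The link function.}
Let $\gamma=1/(96q)$ and define
\[
p_\sigma(x,y)=\frac14\sum_{i=1}^k\sigma_i\Big(x_i-\frac38\Big)+\gamma\sum_{v\ne\mathrm{root}}\big(y_v-s_v(\sigma)y_{\pa(v)}\big)^2,\qquad p=\max_{\sigma\in\{0,1\}^k}p_\sigma .
\]
To smooth $p$, fix an even $C^\infty$ function $\chi$ supported in $[-1/16,1/16]$ with $\int\chi^2=1$. Let $\omega\in\reals^{d_1}$ have independent coordinates with density $\chi^2$. These are centered, so $\E\,p_\sigma((x,y)+\omega)=p_\sigma(x,y)+a_0$ for a constant $a_0$ that does not depend on $\sigma$. Put
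\[
\tilde p(x,y)=\E\,p\big((x,y)+\omega\big)-a_0 .
\]

\paragraph{The instance.}
Let $\Z=\{0,1,\dots,k\}$. Each $i\in[k]$ has probability $1/(16m)$, and $0$ has the remaining mass. With $\lambda=1/(m\sqrt k)$ and the conventions $h(w,0)=0$ and $x_0=0$, the loss is
\begin{equation}\label{eq:loss}
f(w,z)=h(w,z)+\|w^b\|^2+\lambda\Big(\frac12\|x\|^2-m\,x_z+\tilde p(x,y)\Big).
\end{equation}
We need two facts about it, whose proofs we defer to the end.

\begin{claim}\label{cl:link}
For every $\sigma$ we have $\tilde p\ge p_\sigma$ everywhere. Equality holds at $(x,y)$ if $\|y\|_\infty\le17/16$ and $(2\sigma_i-1)(x_i-3/8)\ge5/16$ for all $i$.
\end{claim}

\begin{claim}\label{cl:regular}
Each $f(\cdot,z)$ is convex. On $\W$, both it and its gradient are $C_0$-Lipschitz.
\end{claim}

\paragraph{The population risk.}
The bracket in \eqref{eq:loss} has population mean $\frac12\|x\|^2-\frac1{16}\sum_ix_i+\tilde p(x,y)$. Consider the point $w^\circ\in\W$ with all $x_i=1/16$, $y=0$ and $w^b=0$. It minimizes $\frac12\|x\|^2-\frac1{16}\sum_ix_i$, and $h(w^\circ,\cdot)=0$. By Claim~\ref{cl:link} with $\sigma=0$, the function $\tilde p$ is nonnegative, and at $w^\circ$ it equals $2\gamma$, the contribution of the two children of the root. Since $q\ge500$ gives $2\lambda\gamma\le2^{-14}/m$,
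\begin{equation}\label{eq:population}
\Delta(w)\ge F(w)-F(w^\circ)\ge h_D(w)+\|w^b\|^2-\frac{2^{-14}}m .
\end{equation}

\paragraph{The empirical risk.}
Let $m_i$ be the number of occurrences of $i\in[k]$ in $S$. We have $\E m_i^2\le17/256$, so with probability at least $3/4$,
\begin{equation}\label{eq:event}
\sum_{i=1}^km_i^2\le\frac k2 .
\end{equation}
Fix a sample that satisfies \eqref{eq:event}. Let $\sigma_i=\mathbf 1[m_i\ge1]$ and $x_i^S=m_i-\sigma_i/4$, and define
\[
\mathcal B=\Big\{w:\ \|x-x^S\|_\infty\le\tfrac1{16},\quad\|y-G(\sigma)\|_\infty\le\tfrac1{16},\quad\|w^b\|\le\tfrac12\Big\},
\]
\[
Q(w)=\frac\lambda2\|x-x^S\|^2+\lambda\gamma\sum_{v\ne\mathrm{root}}\big(y_v-s_v(\sigma)y_{\pa(v)}\big)^2+\|w^b\|^2 .
\]
On $\mathcal B$ we have $\|w^c\|\le1/4$ and, by \eqref{eq:event}, $\|w^m\|\le1/4$. So $\mathcal B\subseteq\W$. Using $h\ge0$ and $\tilde p\ge p_\sigma$ and completing the square in $x$, we get $F_S\ge c_S+Q$ for a constant $c_S$. Equality holds on $\mathcal B$. Indeed, $h_S=0$ there by \eqref{eq:feldman}. Also, $x^S_i=0$ when $\sigma_i=0$ and $x^S_i\ge3/4$ when $\sigma_i=1$, so Claim~\ref{cl:link} gives $\tilde p=p_\sigma$ there.

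The only zero of $Q$ is the point $w_S\in\mathcal B$ with $x=x^S$, $y=G(\sigma)$ and $w^b=0$. It is thus the unique ERM, and
\begin{equation}\label{eq:sandwich}
\{Q\le\epsilon\}\cap\mathcal B\ \subseteq\ A_S(\epsilon)\ \subseteq\ \{Q\le\epsilon\}\qquad\text{for all }\epsilon>0 .
\end{equation}

\paragraph{Small tolerances overfit.}
Let $\epsilon_1=d\lambda\gamma/(1024L^2)$, and suppose $\epsilon\le\min\{\epsilon_1,1/4\}$. Let $w$ be uniform in the ellipsoid $\{Q\le\epsilon\}\subseteq\reals^d$. Then
\[
\vartheta=\frac1{\sqrt\epsilon}\Big(\sqrt{\lambda/2}\,(x-x^S),\ \sqrt{\lambda\gamma}\,\big(y_v-s_v(\sigma)y_{\pa(v)}\big)_v,\ w^b\Big)
\]
is an invertible affine image of $w$, and it is uniform in the unit ball. Iterating the identity
\[
y_v-G_v(\sigma)=\big(y_v-s_v(\sigma)y_{\pa(v)}\big)+s_v(\sigma)\big(y_{\pa(v)}-G_{\pa(v)}(\sigma)\big)
\]
shows that $y_v-G_v(\sigma)$ is $\sqrt{\epsilon/(\lambda\gamma)}$ times a signed sum of at most $L$ coordinates of $\vartheta$. So each of the $d_1$ coordinates of $(x-x^S,\,y-G(\sigma))$ has the form $\sdot\vartheta a$ with $\|a\|^2\le\epsilon L/(\lambda\gamma)$.

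The standard bound on spherical caps \cite{ball} gives $\P(|\sdot\vartheta a|>t\|a\|)\le2e^{-dt^2/2}$. Also $\|w^b\|\le\sqrt\epsilon\le1/2$. Hence
\[
\P(w\notin\mathcal B)\le2d_1\exp\Big(-\frac{d\lambda\gamma}{512\,\epsilon L}\Big)\le6\cdot2^Le^{-2L}\le\frac14 .
\]
By \eqref{eq:sandwich}, $U_{S,\epsilon}(\mathcal B)\ge3/4$. By \eqref{eq:event}, at least $k/2$ indices have $\sigma_i=0$. So \eqref{eq:feldman} gives $h_D\ge2^{-13}k/m$ on $\mathcal B$, and \eqref{eq:population} gives $\Delta\ge2^{-14}k/m$ there.

\paragraph{Large tolerances underfit.}
Suppose $\epsilon\ge k/(4m)$. Let $r=\min\{\sqrt\epsilon,1/2\}$, so that $r^2\ge k/(4m)$. Write $A^0\subseteq\reals^{d_1}$ and $w_S^0$ for the projections of $A_S(\epsilon)$ and $w_S$ onto the first two blocks.

Setting $w^b=0$ increases neither the loss nor the norm, so $A^0\times\{0\}\subseteq A_S(\epsilon)$. By \eqref{eq:sandwich}, also $\{w_S^0\}\times r\mathcal W_{d_2}\subseteq A_S(\epsilon)$. By convexity,
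\[
\tfrac12(A^0+w_S^0)\times\tfrac r2\mathcal W_{d_2}\subseteq A_S(\epsilon).
\]
The part of $A_S(\epsilon)$ where $\|w^b\|\le r/16$ lies in $A^0\times\frac r{16}\mathcal W_{d_2}$. Its relative volume is therefore at most $2^{d_1}8^{-d_2}\le1/4$. On the remaining part, \eqref{eq:population} gives
\[
\Delta(w)\ge\frac{2^{-10}k}m-\frac{2^{-14}}m\ge\frac{2^{-14}k}m.
\]

Since $k/(4m)\le1/4$, the two cases cover every $\epsilon\le\epsilon_1$ and every $\epsilon\ge k/(4m)$. By \eqref{eq:sizes}, $\epsilon_1\ge cd/(m\sqrt k\log^4(2k))$. This proves the lemma, given the two claims.

\paragraph{Proof of Claim~\ref{cl:link}.}
Averaging $p\ge p_\sigma$ over $\omega$ gives $\tilde p\ge p_\sigma$. For the equality, recall that $\|\omega\|_\infty\le1/16$. It is thus enough to show that $p=p_\sigma$ whenever $\|y\|_\infty\le9/8$ and $(2\sigma_i-1)(x_i-3/8)\ge1/4$ for all $i$.

At such a point, replace $\sigma$ by some $\sigma'$ at Hamming distance $j$. The linear part of $p_\sigma$ decreases by at least $j/16$. By Lemma~\ref{lem:code}, at most $qj$ signs $s_v$ change, and each affected square is at most $(9/4)^2<6$. So the quadratic part increases by at most $6\gamma qj=j/16$, and $p_{\sigma'}\le p_\sigma$. \qed

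\paragraph{Proof of Claim~\ref{cl:regular}.}
Every term of \eqref{eq:loss} is convex. The squared distance to a closed convex set has a $2$-Lipschitz gradient. Since $\bar y$ is $8$ times a coordinate projection of $w$ and $0\in\mathcal C_i$, the term $h(\cdot,i)$ has the required regularity. So do the terms $\|w^b\|^2$, $\frac\lambda2\|x\|^2=\frac{8\sqrt k}m\|w^m\|^2$ and $\lambda mx_z=4w^m_z$.

It remains to treat $\lambda\tilde p$ as a function of $w$. The perturbation $\omega$ moves $w$ by less than $1$, so only the values of $p$ on $\|w\|\le2$ matter. There, the gradient of each $\lambda p_\sigma$ in $w^m$ has norm at most $\lambda k=\sqrt k/m$. The affine map $y\mapsto(y_v-s_v(\sigma)y_{\pa(v)})_v$ has a linear part of norm at most $1+\sqrt2$ and a constant part of norm $\sqrt2$, and $\|y\|\le16\sqrt n$. By \eqref{eq:sizes}, the gradient in $w^c$ therefore has norm at most $C\lambda\gamma n\le C\sqrt k/(Lm)$. These Lipschitz bounds pass to $\lambda p$ and to $\lambda\tilde p$.

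The function $\tilde p$ is $C^\infty$. Its second derivative in a unit direction $e$ is obtained by placing one derivative on $p$ and one on the smoothing density. By Cauchy--Schwarz, it is at most the Lipschitz constant of $p$ along $e$ times the $L^2$ norm of the score (the logarithmic derivative) of that density along $e$. The coordinates of $\omega$ are independent, and each has a centered score with second moment $4\int(\chi')^2\le C$. In the variables $w$, the score norm is thus at most $C\sqrt k$ for $e$ in the message block and $C\sqrt n$ for $e$ in the code block. By \eqref{eq:sizes}, the two diagonal blocks of the Hessian of $\lambda\tilde p$ have norms at most
\[
\frac{Ck}m\le C\qquad\text{and}\qquad\frac{C\sqrt{kn}}{Lm}\le\frac{Ck\sqrt\kappa}{Lm}\le C .
\]
The Hessian is positive semidefinite, so its norm is at most the sum of these two. \qed

\end{document}
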